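# EXACT TERMINATION OF THE MODIFIED PROJECTION METHOD FOR AFFINE COURNOT-NASH KY FAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the linear convergence of the modified projection method of Anh and Tuan can be improved by stepsizes fixed in advance. We work with the strongly monotone affine Cournot-Nash model to which they apply it, with a given demand slope. For every matrix of linear constraints, we construct one finite list of stepsizes that returns the exact equilibrium for all costs, demand intercepts, feasible right-hand sides and starting points. For $n$ firms with arbitrary capacities, the shortest such list has length $\Theta(n^2)$. With one generic shared budget constraint instead, it has length $2^{\Theta(n)}$. On a smooth convex body in dimension $n\ge2$, the worst-case rate is at best linear.

2020 Mathematics Subject Classification: 65K15, 90C33, 90C25.

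Keywords and phrases: Ky Fan inequalities, projection method, Cournot-Nash model, finite termination, lower bounds.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of $\mathbb R^n$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The Ky Fan inequality is the problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C. \tag{1.1}$$

Mastroeni [9] studied the iteration

$$x^0\in C,\qquad x^{k}=\operatorname{argmin}\Big\{\lambda_kf(x^{k-1},y)+\tfrac12\|y-x^{k-1}\|^2:y\in C\Big\} \tag{1.2}$$

for strongly monotone $f$. Following the work of Khanh and Vuong [8] on variational inequalities, Anh and Tuan [2] proved that (1.2) converges linearly when $f$ is $\gamma$-strongly pseudomonotone and of Lipschitz type with constants $c_1$ and $c_2<\gamma$. Their stepsizes may be any sequence in a compact subinterval of $(0,1/(2c_1))$.

Their application is a market with $n$ firms. Put $e=(1,\dots,1)^T$ and $\sigma(x)=\langle e,x\rangle$. The price is $\alpha_0-\chi\sigma(x)$ with $\chi>0$, and $\mu$ is the vector of marginal costs. With $A=\chi(ee^T-I)$ and $0\le\tau\le\chi$, let

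$$f_\tau(x,y)=\langle Ax+\chi(x+y)+\mu-\alpha_0e,\,y-x\rangle-\tau\|y-x\|^2. \tag{1.3}$$

Here $f_0$ is the usual bifunction of the game. The last term leaves the solution unchanged and makes the bifunction strongly monotone when $\tau>\chi/2$. Example 3.1 of [2] has $\tau=\chi=1$ and a polyhedral set $C$.

On this model, (1.2) is a projected gradient method with condition number $n+1$. The stepsizes of [2] need at least a constant times $n\log(1/\varepsilon)$ iterations to reach relative error $\varepsilon$ in the worst case (Remark 3.6). The best bound that we know for predetermined stepsizes is $O(n^{0.787}\log(1/\varepsilon))$. It follows from the extension by Bok and Altschuler [3] of the silver stepsizes of Altschuler and Parrilo [1]. The silver exponent is optimal over general smooth strongly convex problems [7]. Finite termination is known for weakly sharp solutions [10], but weak sharpness fails as soon as the equilibrium is not an extreme point of $C$. Without constraints, it is classical that the reciprocals of the Hessian eigenvalues give an exact solution. With constraints, the active face is unknown and changes during the run.

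This leads to the following question: *Can one finite list of stepsizes, chosen without knowing the costs, the right-hand sides of the constraints or the starting point, make* (1.2) *end exactly at the equilibrium, and how long must it be?* For $f_\tau$ with given $\chi$ and $\tau\in(\chi/2,\chi]$, we prove the following.

* Such a list exists for all polyhedra with a given constraint matrix. No nondegeneracy is assumed (Theorem 2.6).
* For boxes, $(150+o(1))n^2$ steps suffice and $n(n+1)/2$ are necessary, even if $x^0=0$ (Theorems 2.7 and 3.1).
* For $C=\{x\ge0:\langle c,x\rangle\le1\}$ and almost every $c\in[1,2]^n$, the shortest list has length $2^{\Theta(n)}$ (Theorem 3.3).
* If $n\ge2$ and $C$ is a smooth convex body, no list is exact and the worst-case rate is at best linear (Theorem 3.4).

These statements concern the iteration (1.2) for the model (1.3), in exact arithmetic. They are not complexity bounds for the market itself, which on a box can be solved by a breakpoint search as in [4]. The upper bounds remove the dependence on $\varepsilon$, so they improve on [3] only at high accuracy.

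Two ideas in the construction come from earlier work. Lemma 2.2 is a variant of the silver schedule, proved by the concatenation technique of [1, 3, 6, 15]. Passing finitely many scales one at a time is in the spirit of Vavasis and Ye [12].

Section 2 constructs the stepsizes and proves termination. Section 3 contains the lower bounds and a worked example.

## 2. Projection Method with Exact Schedules

We write $Pr_C$ for the metric projection and $N_C$ for the normal cone. Set

$$H=I+ee^T,\quad L=n+1,\quad a=\frac{\alpha_0e-\mu}{\chi},\quad \varphi(x)=\tfrac12\langle Hx,x\rangle-\langle a,x\rangle,$$

and $F(x)=\nabla\varphi(x)=Hx-a$. Every $a\in\mathbb R^n$ arises from some $\alpha_0\ge0$ and $\mu\ge0$. We call the pair $(C,a)$ a *market*. Formula (1.3) becomes

$$f_\tau(x,y)=\chi\langle F(x),y-x\rangle+(\chi-\tau)\|y-x\|^2. \tag{2.1}$$

Hence the unique solution $x^*$ of (1.1) is the minimizer of $\varphi$ on $C$. Completing the square in (1.2) gives $x^k=T_{h_k}(x^{k-1})$, where

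$$T_h(x)=Pr_C(x-hF(x)),\qquad h_k=\frac{\chi\lambda_k}{1+2(\chi-\tau)\lambda_k}. \tag{2.2}$$

If $\tau>\chi/2$, every $h_k\in(0,1]$ comes from a positive $\lambda_k$. Our constructions use only such steps, while the lower bounds allow all $h_k>0$.

Each $T_h$ fixes $x^*$. For $0<h\le1$ we have $\|I-hH\|\le L$, so $T_h$ is $L$-Lipschitz. Replacing $(C,a)$ by $(t(C-z),t(a-Hz))$, $t>0$, transforms the iterates and the solution by $x\mapsto t(x-z)$.

**Definition 2.1.** A *schedule* is a finite sequence $w=(h_1,\dots,h_N)$ of positive numbers. We put $|w|=N$ and $T_w=T_{h_N}\circ\dots\circ T_{h_1}$. The schedule is *exact* for a family of sets if $T_w(x)=x^*$ for every $C$ in the family, every $a\in\mathbb R^n$ and every $x\in C$.

The first lemma lets us use a prescribed long step without increasing the error. Put $\rho=1+\sqrt2$ and $\theta=\log_\rho2=0.7864\ldots$

**Lemma 2.2.** *For each $h\in[1/L,1]$ there is a schedule $W(h)$, depending only on $h$ and $n$, such that for every market and every $x\in C$:*

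(i) *the entries of $W(h)$ lie in $[1/(6L),h]$, one of them equals $h$, and $|W(h)|\le16(hL)^\theta$;*

(ii) *all iterates generated from $x$ by $W(h)$ are within distance $\|x-x^*\|$ of $x^*$;*

(iii) $\|T_{W(1)}(x)-x^*\|\le\frac12\|x-x^*\|$.

**Proof.** Put $g(u)=\operatorname{dist}(0,F(u)+N_C(u))$. Let $u,y\in C$, $t>0$, $v=T_t(u)$ and $d=v-u$. The inequality $\langle u-tF(u)-v,y-v\rangle\le0$ and the convexity of $\varphi$ give

$$\|v-y\|^2+2t(\varphi(u)-\varphi(y))\le\|u-y\|^2-2t\langle F(u),d\rangle-\|d\|^2. \tag{2.3}$$

Since $-\langle F(u),d\rangle\le g(u)\|d\|$, it follows that

$$\|v-y\|^2+2t(\varphi(u)-\varphi(y))\le\|u-y\|^2+t^2g(u)^2. \tag{2.4}$$

Fix $0<\eta\le1/L$. Define $S_0=(\eta)$ and $S_{k+1}=(S_k,\rho^{k-1}\eta,S_k)$. We claim that, for all $x,y\in C$, with $z=T_{S_k}(x)$ and $s=\rho^k\eta$,

$$\|z-y\|^2+2s(\varphi(z)-\varphi(y))+s^2g(z)^2\le\|x-y\|^2. \tag{2.5}$$

For $k=0$, put $d=z-x$. Inserting $\varphi(z)=\varphi(x)+\langle F(x),d\rangle+\frac12\langle Hd,d\rangle$ into (2.3) gives

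$$\|z-y\|^2+2\eta(\varphi(z)-\varphi(y))+\langle(I-\eta H)d,d\rangle\le\|x-y\|^2.$$

Moreover, $-(I-\eta H)d\in\eta(F(z)+N_C(z))$ and $0\preceq I-\eta H\preceq I$. Thus $\eta^2g(z)^2\le\langle(I-\eta H)d,d\rangle$, which proves the case $k=0$.

Assume (2.5) for $k$. Put $t=s/\rho$, $u=T_{S_k}(x)$, $v=T_t(u)$ and $z=T_{S_k}(v)$. By (2.4), and (2.5) started at $v$,

$$\|z-y\|^2+2s(\varphi(z)-\varphi(y))+2t(\varphi(u)-\varphi(y))+s^2g(z)^2\le\|u-y\|^2+t^2g(u)^2. \tag{2.6}$$

Add the cases $y=u$ and $y=z$ of (2.6) and multiply by $\rho$. As $\rho(s-t)=s+t$, we obtain

$$2(s+t)(\varphi(z)-\varphi(u))+2\rho s^2g(z)^2\le2\rho t^2g(u)^2.$$

Now add this inequality, (2.6), and (2.5) started at $x$. Since $1+2\rho=\rho^2$, the terms in $g(u)^2$ cancel. Since $2s+t=\rho s$, the result is (2.5) for $k+1$.

With $y=x^*$, inequalities (2.5) and (2.4) show that the final point of $S_k$ and the point $v$ above are no farther from $x^*$ than $x$ is. By induction on $k$, the same holds for all iterates of $S_k$.

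Finally, let $j\ge0$ be the least integer with $\eta:=h\rho^{-j}\le1/L$, and put $W(h)=S_{j+2}$. Then $\eta>1/(\rho L)$. The smallest entry is $\eta/\rho>1/(6L)$ and the largest is $h$. The length is less than $8\cdot2^j\le16(hL)^\theta$. For $h=1$, (2.5) holds with $s=\rho^2$, and (iii) follows from $\varphi(z)-\varphi(x^*)\ge\frac12\|z-x^*\|^2$. □

Next we solve the homogeneous problems. For a closed convex cone $K$, put $T^K_h(x)=Pr_K(x-hHx)$ for $x\in\mathbb R^n$. For each $M\in\{1,2,4,\dots\}$ with $M\le L$, put $M'=\min\{2M-1,L\}$ and

$$V_M=\Big(1,\ W\big(\tfrac1{M'}\big),\ W\big(\tfrac1{M'-1}\big),\ \dots,\ W\big(\tfrac1M\big),\ 1\Big). \tag{2.7}$$

**Lemma 2.3.** (i) *For every closed convex cone $K$, there are $h,h'\in[1/L,1]$ such that $V_K=(1,h,1,h',1)$ satisfies $T^K_{V_K}\equiv0$.*

(ii) *Let $K=K_1\times\dots\times K_n$, where each $K_i$ is $\{0\}$, $\mathbb R_+$, $\mathbb R_-$ or $\mathbb R$, and exactly $m$ factors are nonzero. If $M\le m+1\le M'$, then $T^K_{V_M}\equiv0$.*

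**Proof.** Both parts use the identity $T_1^K(x)=Pr_K(-\sigma(x)e)$.

(i) We first show that each $u\in K$ admits $h\in[1/L,1]$ with $\sigma(T_h^K(u))=0$, so that $(h,1)$ sends $u$ to $0$. If $\sigma(u)=0$, take $h=1$. Otherwise, consider the continuous function $\psi(h)=\sigma(T^K_h(u))/\sigma(u)$. Since $(1-h)u\in K$,

$$\|T_h^K(u)-(1-h)u\|\le h|\sigma(u)|\sqrt n.$$

Hence $\psi(h)\ge1-hL$, and $\psi(1/L)\ge0$. The identity $\langle z,Pr_K(z)\rangle=\|Pr_K(z)\|^2$ with $z=-\sigma(u)e$ gives $\psi(1)\le0$. So $\psi$ has a zero in $[1/L,1]$.

After the first step of $V_K$, every point is a nonnegative multiple of $u_+=Pr_K(e)$ or of $u_-=Pr_K(-e)$. Choose $h$ for $u_+$, and then $h'$ for $T^K_{(h,1)}(u_-)$. Positive homogeneity of the maps proves (i).

(ii) We may assume $m\ge1$. Replacing $(K,x)$ by $(-K,-x)$ if necessary, we may also assume $t:=-\sigma(x)\ge0$. Let $E=\operatorname{span}K$ and $\bar e=Pr_E(e)$.

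The first iterate $y$ has $y_i=t$ if $K_i\supset\mathbb R_+$, and $y_i=0$ otherwise. Put $c=\sigma(y)/m\in[0,t]$ and $v=y-c\bar e$. Then $v\in K$ and $\sigma(v)=0$. The linear map $Pr_E(I-hH)$ multiplies $v$ by $1-h$ and $\bar e$ by $1-(m+1)h$. Applying these linear maps along the remaining entries of $V_M$ therefore produces the points

$$\beta v+\beta'c\bar e=(\beta-\beta')v+\beta'y,$$

where $\beta$ and $\beta'$ are the running products of $1-h$ and $1-(m+1)h$.

By (2.7), the value $1/(m+1)$ occurs among these entries before any larger value. Thus $0\le\beta'\le\beta$ throughout, and $\beta'=0$ from that occurrence on. All the displayed points consequently lie in $K$. As $Pr_K=Pr_K\circ Pr_E$, they are the true iterates. The last entry $1$ makes $\beta=0$. □

A polyhedral market is close to a homogeneous one except near finitely many distances from its solution. The following algorithm passes one of these distances in each sweep.

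**Algorithm 2.4.** Choose schedules $V^1,\dots,V^p$, called *trials*, a number $B\ge2$ and an integer $r\ge0$. Let $Q$ consist of $\lceil\log_2B\rceil$ copies of $W(1)$.

*Step 0.* Take any $x\in C$ and set $j=0$.

*Step 1.* Replace $x$ by its image under the *sweep* $(Q,V^1,Q,V^2,\dots,Q,V^p,Q)$.

*Step 2.* If $j=r$, stop. Otherwise, increase $j$ by one and return to Step 1.

The algorithm never tests the iterates, so it is a single schedule.

**Lemma 2.5.** *Suppose that a market has a set $\Gamma$ of at most $r$ positive numbers with the following properties.*

(a) *Every trial $V$ satisfies $\|T_V(x)-x^*\|\le B\|x-x^*\|$ for all $x\in C$.*

(b) *Whenever $0\le\varepsilon<R$ and $\Gamma\cap(\varepsilon,R)=\emptyset$, some trial $V$ satisfies $\|T_V(x)-x^*\|\le B\varepsilon$ for all $x\in C$ with $\|x-x^*\|\le R/B$.*

*Then Algorithm 2.4 ends at $x^*$.*

**Proof.** Suppose that a sweep begins with error $R>0$. Let $\varepsilon$ be the largest element of $\Gamma\cup\{0\}$ smaller than $R$. By Lemma 2.2(iii), the first $Q$ reduces the error to at most $R/B$. By (a), no pair $(V^i,Q)$ increases it. By (b), one of these pairs reduces it to at most $\varepsilon$.

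Thus the number of elements of $\Gamma\cup\{0\}$ strictly below the error decreases in every sweep that does not begin at $x^*$. After $r+1$ sweeps this number is zero, so the error is zero. □

For a matrix $G\in\mathbb R^{r\times n}$ with rows $G_i$, $r\ge1$, write $C_b=\{x:Gx\le b\}$. Choose $\Lambda\ge\max\{1,\|G\|\}$ such that $\|\xi\|\le\Lambda\|G^T\xi\|$ whenever the rows indexed by the support of $\xi$ are linearly independent. Such a number always exists.

**Theorem 2.6.** *For every $G$, the family of all nonempty polyhedra $C_b$ has an exact schedule with entries in $(0,1]$ and length $O(r3^rL^\theta\log(r\Lambda L))$.*

**Proof.** We first recall why projections depend Lipschitz continuously on the right-hand side (cf. [13]):

$$\|Pr_{C_b}(z)-Pr_{C_{b'}}(z)\|\le\Lambda\|b-b'\|\quad\text{if } C_b,C_{b'}\ne\emptyset. \tag{2.8}$$

For a set $J$ of independent rows, put $\xi_J(b)=(G_JG_J^T)^{-1}(G_Jz-b_J)$ and $x_J(b)=z-G_J^T\xi_J(b)$, with $x_\emptyset(b)=z$. The map $x_J$ is affine and $\Lambda$-Lipschitz. It equals the projection on the closed convex set $\{b:\xi_J(b)\ge0,\ Gx_J(b)\le b\}$. By the optimality conditions and Carathéodory's theorem, these finitely many sets cover the segment $[b,b']$. This proves (2.8).

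To each partition $(J_0,J_1,J_2)$ of the row indices, associate the cone

$$K=\{x:G_ix\le0\ (i\in J_0),\ G_ix=0\ (i\in J_1)\}.$$

Run Algorithm 2.4 with the $3^r$ trials $V_K$ and $B=2\sqrt r\,\Lambda L^6$. Its length is as stated. Condition (a) holds because $L^5\le B$.

To check (b), translate so that $x^*=0$. Then $b\ge0$ and $F(0)=-G^T\pi$ for some $\pi\ge0$ with $\pi_ib_i=0$ for all $i$. Let $\Gamma$ consist of the positive numbers among the $b_i+\pi_i$. Given $\varepsilon$ and $R$ as in (b), take

$$J_1=\{i:\pi_i\ge R\},\qquad J_2=\{i:b_i\ge R\},\qquad J_0=\{i:b_i+\pi_i\le\varepsilon\},$$

and let $K$ be the associated cone. Obtain $b'$ and $\pi'$ from $b$ and $\pi$ by setting the entries in $J_0$ to zero.

Let $h\in[1/L,1]$ and $\|x\|\le R/(\Lambda L^2)$. Put $z=x-hHx$ and $y=Pr_K(z)$. Both $\|y\|$ and $\|z-y\|$ are at most $\|z\|\le R/(\Lambda L)$. In particular $G_iy\le R$ for $i\in J_2$, so $y\in C_{b'}$.

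We can write $z-y=G^T\xi$, where $\xi$ is supported on independent rows $i\in J_0\cup J_1$ with $G_iy=0$, and $\xi_i\ge0$ on $J_0$. Since $\|\xi\|\le R/L\le hR$, the vector $\xi+h\pi'$ is nonnegative. It is supported on constraints of $C_{b'}$ active at $y$. Therefore

$$T_h^K(x)=y=Pr_{C_{b'}}(z+hG^T\pi').$$

On the other hand, $T_h(x)=Pr_{C_b}(z+hG^T\pi)$. By (2.8),

$$\|T_h(x)-T_h^K(x)\|\le\delta:=2\sqrt r\,\Lambda\varepsilon.$$

If $\|x^0\|\le R/B$, this estimate applies at all five steps of $V_K$. Each $T_h^K$ is $L$-Lipschitz, so Lemma 2.3(i) gives

$$\|T_{V_K}(x^0)\|\le(1+L+\dots+L^4)\delta\le B\varepsilon.$$

This is (b), and Lemma 2.5 completes the proof. □

For boxes, logarithmically many trials of total length $O(n)$ replace the $3^r$ trials above. By a *box* we mean a product of $n$ nonempty closed intervals, bounded or not.

**Theorem 2.7.** *Algorithm 2.4 with the trials* (2.7), *$B=36L^4$ and $r=2n$ is exact for the family of all boxes. Its entries lie in $(0,1]$ and its length is at most $(150+o(1))n^2$.*

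**Proof.** There are $p\le1+\log_2L$ trials. Their total length is at most

$$2p+\sum_{j=1}^L16(L/j)^\theta\le2p+\frac{16L}{1-\theta}\le2p+75L.$$

The copies of $Q$ add $O(L^\theta\log^2L)$ steps to each of the $2n+1$ sweeps. This gives the length bound. By Lemma 2.2(ii), only the first and last steps of a trial can enlarge its initial error, each by a factor at most $L$. So (a) holds.

To check (b), translate so that $x^*=0$. Write $C=\prod_i[-l_i,u_i]$ with $l_i,u_i\in[0,\infty]$, and $q=F(0)$. Optimality gives $l_i=0$ if $q_i>0$, and $u_i=0$ if $q_i<0$. Hence the set $\Gamma$ of finite positive numbers among all $l_i,u_i,|q_i|$ has at most $2n$ elements.

Given $\varepsilon$ and $R$ as in (b), each of $l_i,u_i,|q_i|$ is either *small* (at most $\varepsilon$) or *large* (at least $R$). If $|q_i|$ is large, put $K_i=\{0\}$. Otherwise, obtain $K_i$ from $[-l_i,u_i]$ by replacing each of $l_i,u_i$ by $0$ if it is small and by $\infty$ if it is large. Let $K=\prod_iK_i$. We claim that

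$$\|T_h(x)-T_h^K(x)\|\le\delta:=L\varepsilon\quad\text{if } \|x\|\le\frac R{6L^2},\ \ \frac1{6L}\le h\le1. \tag{2.9}$$

Indeed, $z=x-hHx$ satisfies $|z_i|\le hR\le R$. If $|q_i|$ is large, the $i$-th coordinates of both points are zero. If $|q_i|$ is small, deleting the term $hq_i$ changes the projected coordinate by at most $\varepsilon$, and so does replacing the interval by $K_i$. Since $2\sqrt n\le L$, (2.9) follows.

Let $E=\operatorname{span}K$ and $m=\dim E$. Choose the trial $V_M$ with $M\le m+1\le M'$. Its length $\ell$ is at most $2+16M(L/M)^\theta\le18L$. Let $x^0\in C$ with $\|x^0\|\le R/B$. Denote by $x^k$ and $\bar x^k$ the iterates of $V_M$ from $x^0$ under $T$ and $T^K$, and put $D_k=\|x^k-\bar x^k\|$.

By Lemma 2.2(ii), $\|x^k\|\le L\|x^0\|$ for $k<\ell$, so (2.9) applies at every step. In particular, $D_1\le\delta$, and $\|x^k-Pr_E(x^k)\|\le\delta$ for $k\ge1$.

Every entry $h$ other than the first and last satisfies $h\le1/M\le2/(m+1)$. On $E$, the eigenvalues of $Pr_E(I-hH)$ belong to $\{1-h,1-(m+1)h\}$, so $T_h^K$ is nonexpansive on $E$. Comparing $T_h(x^k)$ successively with $T_h^K(x^k)$, $T_h^K(Pr_E(x^k))$ and $T_h^K(\bar x^k)$ gives

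$$D_{k+1}\le\delta+L\delta+D_k\qquad(1\le k\le\ell-2).$$

The last step gives $D_\ell\le\delta+LD_{\ell-1}$. As $\bar x^\ell=0$ by Lemma 2.3(ii),

$$\|x^\ell\|=D_\ell\le\ell L(L+1)\delta\le36L^4\varepsilon.$$

This is (b), and Lemma 2.5 applies. □

Inverting (2.2) gives the statement for the original method.

**Corollary 2.8.** *Let $\chi/2<\tau\le\chi$, and let $(h_1,\dots,h_N)$ be the schedule of Theorem 2.6 or 2.7. On every set of the corresponding family, the iteration* (1.2) *for $f_\tau$ with*

$$\lambda_k=\frac{h_k}{\chi-2(\chi-\tau)h_k}$$

*satisfies $x^N=x^*$ for all $\alpha_0$, $\mu$ and $x^0\in C$. In particular, Theorem 2.6 applies to Example 3.1 of* [2] *with $\lambda_k=h_k$.*

## 3. Lower Bounds and Illustrative Examples

We first show that the order $n^2$ cannot be improved. If $m$ firms are unconstrained, the step $1/(m+1)$ equilibrates their total output against that of the other firms. One more firm, of very small capacity, can undo this by switching on or off immediately afterwards.

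**Theorem 3.1.** *Suppose that $T_w(0)=x^*$ for every $a\in\mathbb R^n$ and every box $\prod_i[0,u_i]$ with $0<u_i<\infty$. Then, for each $m=1,\dots,n$, the value $1/(m+1)$ occurs in $w$ at least $n-m+1$ times. Consequently,*

$$|w|\ge\frac{n(n+1)}2.$$

**Proof.** Fix $m$ and let $N=|w|$. Append $2n$ entries equal to $1/(m+1)$ to $w$. All time indices below are at most $N+2n$. Call $k$ a *reset* if $h_k=1/(m+1)$. Let $t_0$ be the first reset, and let $t_{j+1}$ be the first reset not smaller than $t_j+2$. The appended entries ensure that $t_0,\dots,t_{n-m}$ exist. It suffices to prove $t_{n-m}\le N$.

We use markets started at $0$ with $m$ *large* firms, for which $C_i=[0,\infty)$ and $a_i=1$. There are also some *small* firms with $C_i=[0,u_i]$, whose capacities sum to less than $1$. Let $s_k$ and $y_k$ be the total outputs of the large and small firms at time $k$, and $\sigma_k=s_k+y_k$. Put

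$$\bar s(y)=\frac{m(1-y)}{m+1},\qquad\kappa_k=1-(m+1)h_k<1.$$

The large firms always have equal outputs, so

$$s_k=\max\big\{0,\ \bar s(y_{k-1})+\kappa_k\big(s_{k-1}-\bar s(y_{k-1})\big)\big\}. \tag{3.1}$$

Note that $\bar s(y_{k-1})>0$. At a reset, $s_k=\bar s(y_{k-1})$. At any other time, $s_{k-1}\ne\bar s(y_{k-1})$ implies $s_k\ne\bar s(y_{k-1})$.

We shall require every small firm to satisfy

$$h_k|a_i-\sigma_{k-1}|>(2+h_k)u_i\quad\text{for all }k\ge1. \tag{3.2}$$

Its output $x_i^k$ is the projection of $(1-h_k)x_i^{k-1}+h_k(a_i-\sigma_{k-1})$ onto $[0,u_i]$. Under (3.2), this equals $u_i$ if $\sigma_{k-1}<a_i$, and $0$ if $\sigma_{k-1}>a_i$.

*Claim.* For each $j=0,\dots,n-m$, there is such a market with $j$ small firms in which (3.2) holds, $y_k$ is constant for $k\ge t_j-1$, and $\sigma_{t_j-1}\ne\sigma_{t_j}$.

For $j=0$, we have $s_0=0\ne\bar s(0)$. By (3.1), $s_k$ first equals $\bar s(0)$ at time $t_0$, as required.

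Assume the claim for $j<n-m$, and put $t=t_j$. By (3.1), $\sigma_k=\sigma_t$ for all $k\ge t$. Add a small firm whose parameter $a_i$ lies strictly between $\sigma_{t-1}$ and $\sigma_t$ and differs from every $\sigma_k$. As its capacity tends to zero, the finitely many total outputs of the new market tend to the old ones. For a sufficiently small positive capacity, (3.2) therefore holds for all small firms, and each sign of $a_i-\sigma_k$ is the one computed from the old totals.

The old small firms thus keep their outputs. The new firm is at one endpoint of its interval at time $t$, and at the other at all later times. It is also at an endpoint at time $t-1$. Marking the new totals by a tilde, we have numbers $y'\ne y''$ with

$$\tilde y_k=y'\ \ (k\ge t+1),\qquad\tilde y_t=y'',\qquad\tilde y_{t-1}\in\{y',y''\}.$$

Since $t$ is a reset, $\tilde s_t=\bar s(\tilde y_{t-1})$. At time $t+1$, the second argument of the maximum in (3.1) differs from $\bar s(y')$ by

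$$\bar s(y'')-\bar s(y')\quad\text{or}\quad(1-\kappa_{t+1})\big(\bar s(y'')-\bar s(y')\big),$$

according as $\tilde y_{t-1}=y''$ or $y'$. Both numbers are nonzero and $\bar s(y')>0$, so $\tilde s_{t+1}\ne\bar s(y')$. By (3.1), this inequality persists through time $t_{j+1}-1$, and equality holds at time $t_{j+1}$. This proves the claim.

Take $j=n-m$, which gives a market with $n$ firms. Give the large firms finite capacities exceeding all their outputs. The iterates do not change, and $x^{t_{n-m}-1}\ne x^{t_{n-m}}$. By hypothesis, $x^k=x^*$ for every $k\ge N$. Hence $t_{n-m}\le N$. □

The remaining bounds come from the local behavior of the method on a face.

**Lemma 3.2.** *Let $C$ be a polyhedron, and let $E$ be the subspace parallel to one of its nonempty faces. Suppose that $d=Pr_E(e)\ne0$. For every schedule $w$ there are $a\in\mathbb R^n$ and $x^0\in C\setminus\{x^*\}$ such that*

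$$T_w(x^0)-x^*=\prod_k\big(1-h_k(1+\|d\|^2)\big)\,(x^0-x^*).$$

**Proof.** Choose $x^*$ in the relative interior of the face. The normal cone is constant on this relative interior and spans $E^\perp$. Choose $\nu$ in its relative interior, and put $a=Hx^*+\nu$. Then $x^*$ is the solution. Since $\sigma(d)=\|d\|^2$, the point $x=x^*+sd$ satisfies

$$x-hF(x)=\Big[x^*+s\big(1-h(1+\|d\|^2)\big)d\Big]+h\Big[\nu-s\|d\|^2(e-d)\Big].$$

For small $|s|$, the first bracket lies in the relative interior of the face and the second in its normal cone. So $T_h(x)$ is the first bracket. Take $x^0=x^*+sd$ with $s\ne0$ small enough for all the steps of $w$. □

**Theorem 3.3.** *For almost every $c\in[1,2]^n$, each exact schedule for the single set*

$$C=\{x\in\mathbb R^n_+:\langle c,x\rangle\le1\}$$

*has at least $2^n-n-1$ distinct entries. For every $c\in[1,2]^n$, there is an exact schedule with entries in $(0,1]$ and length $O(3^nn^2)$.*

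**Proof.** For $J\subset\{1,\dots,n\}$ with $|J|\ge2$, consider the face on which $\langle c,x\rangle=1$ and $x_i=0$ for $i\notin J$. For this face,

$$\|Pr_E(e)\|^2=\psi_J(c):=|J|-\frac{\big(\sum_{i\in J}c_i\big)^2}{\sum_{i\in J}c_i^2}.$$

The function $\psi_J$ vanishes exactly when the $c_i$, $i\in J$, are all equal. These $2^n-n-1$ rational functions are therefore nonzero and pairwise different. Outside a null set, their values are also nonzero and pairwise different. By Lemma 3.2, an exact schedule contains every number $1/(1+\psi_J(c))$.

For the upper bound, apply Theorem 2.6 to the matrix $G$ formed by $-I$ and the row $c^T$. We check that $\Lambda=4\sqrt n$ is admissible. First, $\|G\|^2\le1+4n$. Next, let $v=-\xi'+\xi_0c$ involve only independent rows. Then $\xi_0=0$ or some $\xi'_i=0$, and in both cases $|\xi_0|\le\|v\|$. Hence $\|\xi'\|+|\xi_0|\le(2+2\sqrt n)\|v\|\le\Lambda\|v\|$. □

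Call a compact convex set with nonempty interior a *smooth convex body* if it has a unique supporting hyperplane at every boundary point. A Euclidean ball is an example.

**Theorem 3.4.** *Let $n\ge2$ and let $C$ be a smooth convex body. Every schedule $w$ of length $N$ satisfies*

$$\sup_{a\in\mathbb R^n,\ x^0\in C\setminus\{x^*\}}\frac{\|T_w(x^0)-x^*\|}{\|x^0-x^*\|}\ge\left(\frac{\sqrt{n+1}-1}{\sqrt{n+1}+1}\right)^N.$$

**Proof.** Denote the supremum by $\omega$, and fix $t\in(1,L]$. Choose a unit vector $\nu$ with $n-\langle\nu,e\rangle^2=t-1$, and a maximizer $z$ of $\langle\nu,\cdot\rangle$ on $C$. The sets $C^j=j(C-z)$ increase with $j$. By smoothness, their union is dense in the half-space $D=\{x:\langle\nu,x\rangle\le0\}$. Thus the projections onto $C^j$ converge pointwise to the projection onto $D$, in any fixed inner product.

By translation and scaling, the estimate $\|T_w(x)-x^*\|\le\omega\|x-x^*\|$ holds on every $C^j$, for all $a$. Fix $a$ and $x^0\in D$. The iterates on $C^j$ started at $Pr_{C^j}(x^0)$ converge to the iterates on $D$ started at $x^0$. The solutions also converge, since they are the projections of $H^{-1}a$ in the inner product $\langle H\cdot,\cdot\rangle$. So the estimate holds on $D$.

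Lemma 3.2 for the boundary of $D$ now gives $\omega\ge|P(t)|$, where $P(t)=\prod_k(1-h_kt)$. This polynomial has degree $N$ and $P(0)=1$. Chebyshev's extremal theorem, as used for linear systems in [5, 14], states that every such polynomial satisfies

$$\max_{1\le t\le L}|P(t)|\ge\frac2{\zeta^N+\zeta^{-N}},\qquad\zeta=\frac{\sqrt L+1}{\sqrt L-1}.$$

The right-hand side is at least $\zeta^{-N}$. □

The next example shows that the capacities are responsible for the quadratic bound in Theorem 3.1. It is a predetermined counterpart of Michelot's elimination procedure [11].

**Example 3.5.** Let $C=\mathbb R^n_+$ and $x^0=0$. For every $a$, the $n+1$ steps

$$1,\ \frac1{n+1},\ \frac1n,\ \dots,\ \frac12$$

end at $x^*$. To see this, put $X(p)=Pr_C(a-pe)$, $S(p)=\sigma(X(p))$ and $m(p)=|\{i:a_i>p\}|$. Then $x^*=X(p^*)$, where $p^*\ge0$ is the unique root of $S(p)=p$. The first step gives $X(0)$. For $0\le p\le p^*$ we have $S(p)\ge p$, and checking each coordinate gives

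$$T_h(X(p))=X(p'),\qquad p'=p+h(S(p)-p).$$

If $m(p)\le j$ and $h=1/(j+1)$, then $S(p')\ge S(p)-j(p'-p)=p'$, so $p'\le p^*$. Equality holds if $m(p')=j$. After this step, therefore, either $p'=p^*$ or $m(p')\le j-1$. At the end, either $p=p^*$ or $m(p)=0$. In the latter case $0=S(p)\ge p\ge0$, so again $p=p^*$.

Table 1 gives the exact iterates for the costs $\mu=(3,4,5,7,6)^T$ of [2], with $\chi=\tau=1$ and $\alpha_0=10$.

**Table 1.** Iterates of Example 3.5, $n=5$

| $k$ | $\lambda_k$ | $x_1^k$ | $x_2^k$ | $x_3^k$ | $x_4^k$ | $x_5^k$ |
|---|---|---|---|---|---|---|
| 0 | – | 0 | 0 | 0 | 0 | 0 |
| 1 | 1 | 7 | 6 | 5 | 3 | 4 |
| 2 | 1/6 | 17/6 | 11/6 | 5/6 | 0 | 0 |
| 3 | 1/5 | 77/30 | 47/30 | 17/30 | 0 | 0 |
| 4, 5, 6 | 1/4, 1/3, 1/2 | 5/2 | 3/2 | 1/2 | 0 | 0 |

**Remark 3.6.** Let $n\ge2$, let $x^*$ be an interior point of $C$, and let $x^0$ be sufficiently close to it. A step $h$ multiplies an error orthogonal to $e$ by $1-h$, and an error parallel to $e$ by $1-hL$. This has two consequences.

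First, steps that always decrease the error, as those of [2, Theorem 2.3] do, satisfy $h<2/L$. Their worst-case relative error after $N$ iterations is at least $(1-2/L)^N$.

Second, every exact schedule for such a set $C$ contains the entry $1$. By (2.2), this entry is unavailable when $\tau\le\chi/2$. Since (2.1) gives

$$f_\tau(x,y)+f_\tau(y,x)=-\chi\,\sigma(y-x)^2-(2\tau-\chi)\|y-x\|^2,$$

we obtain the following for $0\le\tau\le\chi$. On a polyhedron with nonempty interior in dimension $n\ge2$, the method (1.2) has an exact list of stepsizes if and only if $f_\tau$ is strongly monotone.

We have not determined the best constant in the order $n^2$, or the base of the exponential in Theorem 3.3. We also do not know whether Theorem 2.6 extends to every symmetric positive definite $H$, because Lemma 2.3 uses the fact that $H-I$ has rank one.

## References

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization, Math. Program., published online 2024.

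[2] P. N. Anh and P. M. Tuan, Modified projection method extended to strongly pseudomonotone Ky Fan inequalities, JP J. Fixed Point Theory Appl. 9(3) (2014), 143-157.

[3] J. Bok and J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, Conference on Learning Theory, 2025, arXiv:2412.05497.

[4] P. Brucker, An O(n) algorithm for quadratic knapsack problems, Oper. Res. Lett. 3 (1984), 163-166.

[5] D. A. Flanders and G. Shortley, Numerical determination of fundamental modes, J. Appl. Phys. 21 (1950), 1326-1332.

[6] B. Grimmer, K. Shu and A. L. Wang, Composing optimized stepsize schedules for gradient descent, preprint, 2024.

[7] Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, preprint, 2026, arXiv:2611.30100.

[8] P. D. Khanh and P. T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, J. Global Optim. 58 (2014), 341-350.

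[9] G. Mastroeni, On auxiliary principle for equilibrium problems, Equilibrium Problems and Variational Models, P. Daniele, F. Giannessi and A. Maugeri, eds., Kluwer, Dordrecht, 2003.

[10] S. Matsushita and L. Xu, On finite convergence of iterative methods for variational inequalities in Hilbert spaces, J. Optim. Theory Appl. 161 (2014), 701-715.

[11] C. Michelot, A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$, J. Optim. Theory Appl. 50 (1986), 195-200.

[12] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996), 79-120.

[13] N. D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, Math. Oper. Res. 20 (1995), 695-708.

[14] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953), 243-255.

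[15] Z. Zhang and R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, preprint, 2024.
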